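# Worst-Case Error of the Independence Approximation in the Rent-to-Own Business

Claude

*Autonomous unpublished manuscript*

**Problem definition:** The inventory slots of a rent-to-own (RTO) firm compete for the same demand, and buyout prices have been optimized under an approximation that treats the slots as independent. We ask how wrong this approximation can be, and how much is lost by posting one buyout price path regardless of how many slots are idle. Renters are myopic, demand is iid across periods with an arbitrary distribution, and profit is measured before the holding cost of a given number of slots.

**Methodology/results:** The true profit rate of any profitable price path is between $\kappa\approx0.7777$ and $(1+\sqrt2)/2\approx1.2071$ times its approximate value, and both constants are best possible. The proof gives the exact worst-case failure of Erlang insensitivity in this system: duration distributions with equal means can yield throughputs that differ by a factor arbitrarily close to $1/\kappa$, but never by more. For regular valuations, one posted path earns at least the fraction $\kappa$ of the profit of any policy that adapts buyout prices to the state of all slots. Under Poisson demand, the worst-case fraction is exactly $15/19$.

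**Managerial implications:** Lumpy demand can make the independence approximation overstate profit substantially, even with many slots. Replacing the random number of idle slots by its mean gives a simpler approximation with the narrowest worst-case error range among those based on the mean rental duration. Adapting buyout prices to availability can raise profit by more than 26%, even with uniform valuations.

**Key words:** rent-to-own, loss systems, insensitivity, batch demand, static pricing, worst-case analysis

---

## 1. Introduction

An RTO renter pays a periodic fee and is repeatedly offered the chance to buy the rented item. The offers form the *buyout price path*. This path determines how much an agreement earns and how long it occupies one of the firm's inventory slots. Longer agreements leave fewer slots for new customers, so the path must be chosen with the whole fleet of slots in mind.

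Armaghan, Çakanyıldırım, Frazelle and Rajamani (2023), hereafter ACFR, model the fleet as a *Grand Markov Chain* (GMC). Because this chain is too large to solve, they optimize prices under an *independence approximation*, in which each slot is idle independently of the others. They find it accurate in experiments with Poisson demand and up to 12 slots, but give no error bound.

The approximation sees a price path only through the mean rental duration. In the classical Erlang loss system the mean is indeed all that matters. In the GMC, however, several agreements can start together, and whether they also end together depends on the entire duration distribution. Three questions follow: (i) how much can the shape of this distribution matter? (ii) how wrong can the independence approximation be? and (iii) how does one posted path compare with buyout prices that respond to the state of the fleet?

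**Related Literature:** Our work draws on research about loss systems and about pricing reusable resources.

The Erlang loss system depends on service times only through their mean (Sevast'yanov 1957), as do certain closed networks (Baskett et al. 1975, Barbour 1976). This insensitivity can fail for other arrival processes. Whitt (1984) approximates the effect in heavy traffic, and Davis et al. (1995) study it for nonstationary arrivals. In the related setting of lost-sales inventory, Chen et al. (2011) give an exact analysis for stuttering Poisson demand, and Bijvank and Johansen (2012) develop approximations for periodic review. We know of no earlier sharp bound on the failure of insensitivity over all demand distributions.

Three of our tools come from this literature. Coupling service times in order of admission goes back to Sonderman (1979), and the benefit of pooling servers to Smith and Whitt (1981). Comparing first-come-first-served service with an insensitive discipline is an idea of Righter and Shanthikumar (1992).

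For reusable resources, Levi and Radovanović (2010) bound the performance of static admission control by an Erlang formula. Besbes et al. (2022) show that a static admission price earns $15/19$ of the dynamic optimum. Elmachtoub and Shi (2023) extend this to general service times and several classes, and Elmachtoub and Shi (2026) obtain tight guarantees for networks. These are the closest results to ours. We borrow their idea of averaging a dynamic policy into a static one, and our upper bound is a batch-demand version of their Little's-law inequality. Their lower bounds use Poisson arrivals of single customers, under which static policies have a product-form distribution. The GMC has no such form in general, and its prices control departures rather than admissions.

**Approach and Contributions:** We compare the GMC with an *averaged approximation*, which replaces the number of idle slots by its mean. Jensen's inequality shows that this overstates throughput. For the opposite direction, we split the fleet into layers, where layer $j$ serves only the $j$th customer of each period. Every layer then faces Bernoulli demand, and we show that it does at least as well as an Erlang system. Suitable layer sizes reduce the problem to minimizing a function of one variable, whose minimum is $\kappa$.

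This answers (i) with the sharp factor $1/\kappa$. It also yields sharp bounds in both directions for (ii). For (iii), we obtain the guarantee $\kappa$ under regular valuations and any iid demand, and the exact constant $15/19$ under Poisson demand. We do not determine the exact constant in (iii) over all demand distributions; we show that it lies between $\kappa$ and $15/19\approx0.7895$.

We describe the model in §2. Then §3, §4 and §5 take up the three questions in order, and §6 concludes. Proofs appear in the appendix.

## 2. Markov Chain Model of the Multi-Slot System

We use the model of ACFR. The firm has $I\ge1$ slots. Agreements have term $T\ge2$ and rental fee $s>0$, and every sold item is replaced at cost $c>s$.

A renter pays $s$ at initiation and then passes through rental states $k=T-1,\dots,1$, one per period. In each state, he returns the item with probability (wp) $1-\rho$. Otherwise he is offered a price $p_k\in[s,ks]$. He buys if his valuation, drawn independently from a continuous cdf $F_k$, is at least $p_k$. If he declines, he pays $s$ and moves on. In state 1, any renter who does not return the item pays $s$ and owns it.

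A path $\boldsymbol p$ thus induces an expected profit per agreement $R^a_T(\boldsymbol p)$ and a duration $\tau\in[1:T-1]$ with

$$\mathrm P(\tau\ge t)=\rho^{t-1}\prod_{j=T-t+1}^{T-1}F_j(p_j),\qquad \delta:=\mathbb E(\tau)\ge1 .$$

Demands $D_1,D_2,\dots$ are iid copies of a nonnegative integer variable $D$ with $\mathrm P(D\ge1)>0$. If $M_t$ slots are idle at the start of period $t$, then $\min\{D_t,M_t\}$ agreements start and the remaining demand is lost. An agreement started in period $t$ leaves its slot idle at the start of period $t+\tau+1$. Initially all slots are idle.

Let $A_t$ count the agreements started by the end of period $t$. The *throughput* is $\theta:=\lim_t\mathbb E(A_t)/t$, which exists because the GMC is finite. The profit rate is $\theta R^a_T(\boldsymbol p)$. As $I$ is given, the holding cost is sunk and is excluded throughout.

Define

$$h(x):=\mathbb E\min\{D,x\},\qquad H(\gamma):=\mathbb E\,h(\mathrm{Bin}(I,\gamma)).$$

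The initiation probability in equation (21) of ACFR equals $H(\gamma)/(I\gamma)$ at idleness rate $\gamma$. Their single-slot chain has idleness rate $1/(1+\alpha\delta)$ at initiation probability $\alpha$. Hence the **independence approximation** of the throughput is

$$\hat\theta=H(\hat\gamma),\quad\text{where}\quad I\hat\gamma+\delta H(\hat\gamma)=I. \tag{1}$$

Replacing the binomial variable by its mean gives the **averaged approximation**

$$\bar\theta=h(x),\quad\text{where}\quad x+\delta h(x)=I. \tag{2}$$

Each equation has a unique solution because its left side is continuous and strictly increasing. Both approximations compute $R^a_T(\boldsymbol p)$ exactly, so their relative errors in throughput and in profit coincide.

Finally, the Erlang loss formula is

$$B(n,a):=\frac{a^n/n!}{\sum_{j=0}^n a^j/j!},\qquad B(0,a)=1 .$$

We extend it to real $n\ge0$ by *linear interpolation* between consecutive integers. Table 1 collects the main symbols.

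**Table 1** Main notation.

| Symbol | Meaning |
|---|---|
| $\delta$ | Mean rental duration |
| $q_j=\mathrm P(D\ge j)$ and $a_j=\delta q_j$ | Demand probability and offered load of layer $j$ |
| $\theta$, $\hat\theta$, $\bar\theta$ | True, independence and averaged throughputs |
| $x$ | Number of idle slots in the averaged approximation |

## 3. Sensitivity of Throughput to the Duration Distribution

We begin with two comparisons between the GMC and Erlang systems. The first holds for every demand distribution.

**LEMMA 1.** *For any nonnegative integers $I_1,I_2,\dots$ that sum to $I$,*

$$\theta\ge\sum_{j\ge1}q_j\big(1-B(I_j,a_j)\big).$$

**LEMMA 2.** *If $D$ is Poisson with mean $\mu$, then*

$$\mu\big(1-B(I,\mu(\delta+1))\big)\le\theta\le\mu\big(1-B(I,\mu\delta)\big).$$

To use Lemma 1, we must choose the layer sizes. In (2), a fully served layer accounts for $a_j$ occupied slots and one idle slot. This suggests giving it $1+a_j$ slots, rounded at random to an integer. The layer then serves at least the fraction

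$$\kappa:=\inf_{a\ge0}\{1-B(1+a,a)\}$$

of its demand in expectation. The next lemma identifies this constant.

**LEMMA 3.** *We have*

$$\kappa=1-\max_{1\le a\le2}\frac{4a^2(a+3)}{(a^2+2a+2)(a^3+3a^2+6a+6)}\in(0.7776,\,0.7777).$$

Splitting a pooled fleet may appear wasteful, but it loses nothing in the worst case.

**PROPOSITION 1 (Exact Worst-Case Sensitivity).** *For every number of slots, demand distribution and price path,*

$$\kappa\,\bar\theta\le\theta\le\bar\theta .$$

*For every $\epsilon>0$, there is an instance with two price paths of equal mean duration such that one has $\theta\le(\kappa+\epsilon)\bar\theta$ and the other has $\theta\ge(1-\epsilon)\bar\theta$.*

In the extreme instance, demand comes in large and rare batches, and the fleet holds about two and a half batches. With deterministic durations, each batch of agreements ends together and availability swings widely. With highly variable durations, the batches dissolve and availability is nearly constant.

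The inequalities use the path only through the law of $\tau$. They therefore hold for any discrete-time loss system with the timing of §2, iid batch arrivals and bounded iid service times. They also limit what any approximation based on the mean can achieve.

**COROLLARY 1.** *Suppose an approximation $\tilde\theta>0$ depends on the path only through $\delta$ and satisfies $0<l\le\theta/\tilde\theta\le u$ in all instances. Then $u/l\ge1/\kappa\approx1.286$. The averaged approximation attains this bound.*

Poisson demand permits a better constant, and one that improves with the size of the fleet.

**PROPOSITION 2 (Poisson Demand).** *If $D$ is Poisson, then for every price path*

$$\theta\ge\max\{15/19,\;1-B(I,I)\}\,\bar\theta .$$

## 4. Worst-Case Error of the Independence Approximation

The independence approximation allows the number of idle slots to fluctuate, but only binomially. Batches can create much larger fluctuations, while steady demand can remove them entirely. The error can therefore have either sign.

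**PROPOSITION 3 (Exact Error Range).** *For every number of slots, demand distribution and price path, $2(\sqrt2-1)\,\bar\theta\le\hat\theta\le\bar\theta$. Consequently,*

$$\kappa\le\frac{\theta}{\hat\theta}\le\frac{1+\sqrt2}{2}.$$

*The lower bound on $\theta/\hat\theta$ is approached along instances with $I\to\infty$. The upper bound is attained with $I=2$, $T=2$ and $D\equiv1$.*

The true profit can thus be about 22.2% below or 20.7% above the forecast, and no further. The two bounds differ by a factor of about $1.552$, compared with the optimal $1.286$ in Corollary 1.

A large fleet does not by itself protect against overestimation. It does under Poisson demand, for which Proposition 2 gives $\theta/\hat\theta\ge1-B(I,I)\to1$.

## 5. Posted versus Fleet-Dependent Buyout Prices

A firm that has run out of idle slots might lower a buyout price to free one. We call a policy *fleet-dependent* if it selects each offer in $[s,ks]$ as an arbitrary, possibly randomized, function of the observed history of all slots. It does not see future events or the valuation facing the current offer.

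Let $\Pi^{\rm dyn}$ be the supremum of the long-run (limsup) expected profit rate over these policies. Let $\Pi^{\rm post}$ be the best profit rate of a single posted path.

### 5.1. Guarantees for a Posted Path

Write $\bar F_k=1-F_k$. We call valuations *regular* if, for each $k\ge2$, the revenue curve

$$\varphi_k(\lambda):=\max\{\lambda p:\ p\in[s,ks],\ \bar F_k(p)=\lambda\}$$

is concave on $[\bar F_k(ks),\bar F_k(s)]$. The uniform and exponential valuations used by ACFR are regular. In this section we assume that some path has $R_T^a(\boldsymbol p)>0$.

**LEMMA 4.** *For regular valuations, $\Pi^{\rm dyn}\le\max_{\boldsymbol p}\bar\theta(\boldsymbol p)R^a_T(\boldsymbol p)$.*

Let $\bar{\boldsymbol p}$ attain this maximum, and let $\hat{\boldsymbol p}$ maximize $\hat\theta(\boldsymbol p)R^a_T(\boldsymbol p)$. The path $\hat{\boldsymbol p}$ is the one that ACFR compute for a given $I$, up to discretization. Their procedure computes $\bar{\boldsymbol p}$ instead once the initiation probability $H(\gamma)/(I\gamma)$ is replaced by $h(I\gamma)/(I\gamma)$.

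**PROPOSITION 4 (Guarantee for a Posted Path).** *Suppose valuations are regular.*

*(i) For every demand distribution, posting $\bar{\boldsymbol p}$ earns at least $\kappa\,\Pi^{\rm dyn}$ in the GMC.*

*(ii) For Poisson demand, it earns at least $\max\{15/19,\,1-B(I,I)\}\,\Pi^{\rm dyn}$.*

*(iii) Posting $\hat{\boldsymbol p}$ earns at least $2(\sqrt2-1)$ times these bounds. In particular, it always earns at least $0.644\,\Pi^{\rm dyn}$.*

Part (iii) gives the ACFR prices a guarantee in the exact GMC, and it holds against all fleet-dependent policies. We do not claim that its constant is tight.

### 5.2. Tightness under Poisson Demand

The constant $15/19$ cannot be improved by choosing a better path. This is so even without returns and with uniform valuations, the setting of the closed-form solution in ACFR.

**PROPOSITION 5 (Value of Fleet-Dependent Prices).** *Over instances with Poisson demand, $I=3$, $\rho=1$ and valuations uniform on $[s,s+1]$, the infimum of $\Pi^{\rm post}/\Pi^{\rm dyn}$ equals $15/19$.*

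The policy that exhibits the gap is simple. It discourages buyouts while a slot is idle and offers one renter a small discount when none is. As in the tight instance of Elmachtoub and Shi (2026), profit is nearly affine in throughput and occupancy.

The role of valuations differs from that in admission pricing. There, for one customer class with a monotone hazard rate, a static price earns at least 97.5% of the best inventory-based policy (Elmachtoub and Shi 2023). For buyout prices, uniform valuations already permit gains approaching $19/15-1\approx26.7\%$.

## 6. Conclusion

The mean rental duration determines the throughput of an RTO fleet to within a factor $1/\kappa$, whatever the iid demand. This fact gives the exact error range of the independence approximation. With regular valuations, it also shows that one posted path earns more than 77.7% of the fleet-dependent optimum.

Two questions remain open. First, we do not know whether the best posted path guarantees $15/19$ for every demand distribution. Our bound $\kappa$ is approached with deterministic durations, whereas a policy that reacts to random demand tends to create variable ones, so some improvement seems plausible. Second, our ratios concern profit before holding cost. They do not give a multiplicative guarantee for the joint choice of prices and inventory.

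---

# Appendix

## A. Known Facts about the Erlang Formula

Let $m(n,a):=a(1-B(n,a))$ and $Q_n(a):=n!\sum_{j=0}^n a^j/j!$, so that $B(n,a)=a^n/Q_n(a)$ for integer $n$. We use the following facts, in which $n$ is an integer.

**(E1)** An $M/G/n/n$ system with offered load $a$ loses the fraction $B(n,a)$ of its arrivals (Sevast'yanov 1957).

**(E2)** Let $n$ jobs alternate between a unit-rate processor-sharing server and an infinite-server station. Suppose their service requirements and delays are independent and absolutely continuous, with respective means $m_1$ and $m_2$. Then the stationary probability that the server is empty is $B(n,m_2/m_1)$ (Baskett et al. 1975, Barbour 1976).

**(E3)** $B(n,a)$ is increasing in $a$, and decreasing and convex in $n$ (Messerli 1972). The function $m(n,a)$ is increasing and concave in $a$ (Harel 1990).

**(E4)** For fixed $z>0$, $B(n,zn)$ is decreasing in $n\ge1$ (Smith and Whitt 1981).

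**(E5)** $B(n,n-1)\le4/19$ for all $n\ge1$ (Elmachtoub and Shi 2023, Theorem 1).

The standard recursion for $B$ reads

$$\frac1{1-B(n,a)}=1+\frac{aB(n-1,a)}n. \tag{3}$$

By (E3), both $aB(n,a)$ and $1/(1-B(n,a))$ are convex in $a$.

## B. Proofs

**Proof of Lemma 1:** Give the $j$th agreement to start the duration $\tau_j$, where the $\tau_j$ are iid and independent of demand. This agreement has released its slot by the start of period $t$ exactly when $j\le A_{t-1-\tau_j}$. With $A_t=0$ for $t\le0$, we obtain

$$A_t=\min\Big\{A_{t-1}+D_t,\ \ I+\sum_{j\ge1}\mathbb 1\{j\le A_{t-1-\tau_j}\}\Big\}. \tag{4}$$

The right side is nondecreasing in $D_t$ and in the earlier terms of the sequence. Induction therefore gives the following claim.

CLAIM 1. *A sequence that vanishes for $t\le0$ and satisfies (4) with $\le$ is at most $A_t$ for all $t$. The same holds with both inequalities reversed. Moreover, $A_t$ is nondecreasing in the demands.*

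CLAIM 2. *With $n\ge1$ slots and Bernoulli$(q)$ demand, the throughput is at least $q(1-B(n,q\delta))$.*

*Proof of Claim 2:* Consider an auxiliary system with demand 1 in every period and iid durations $X_j$. Each $X_j$ is a copy of $\tau$ wp $q$ and is zero otherwise. A zero duration leaves the slot idle in the next period, so the idle-slot process has the same law in both systems. The original throughput is thus $q$ times the auxiliary one.

Unrolling (4) for the auxiliary system gives

$$A_t=\min\Big\{t,\ \min_{0\le i<t}\Big[n+\sum_j\mathbb 1\{j\le A_{i-X_j}\}+t-i-1\Big]\Big\}. \tag{5}$$

Now take the network in (E2), with all jobs at the server at time 0. Fix $\epsilon>0$. Let every service requirement be 1 plus an independent exponential of mean $\epsilon$. Let the delay after the $j$th completion be $X_j$ plus another such exponential.

Write $C_t$ for the number of completions by time $t$. Clearly $C_t\le t$. For an integer $i<t$, the number of entries to the server by time $i$ is at most $n+\sum_j\mathbb 1\{j\le C_{i-X_j}\}$. Of the entries strictly after time $i$, at most $t-i-1$ can be completed by time $t$, since each needs at least one unit of work. Hence $C_t$ satisfies (5) with $\le$, and induction gives $C_t\le A_t$.

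The network regenerates whenever all jobs are in the exponential parts of their delays. From any state, this happens within a fixed time with probability bounded away from zero. By (E2), the long-run completion rate is therefore

$$\frac1{1+\epsilon}\Big(1-B\Big(n,\frac{q\delta+\epsilon}{1+\epsilon}\Big)\Big).$$

Letting $\epsilon\downarrow0$ proves the claim. ◇

Now reserve $I_j$ slots for the $j$th customer of each period, and reject that customer if these slots are all occupied. Assign the durations $\tau_1,\tau_2,\dots$ in order of admission across all layers. The total number of admissions satisfies (4) with $\le$, so it is at most $A_t$ by Claim 1. Layer $j$ has iid Bernoulli$(q_j)$ demand and iid durations independent of that demand. Applying Claim 2 to each layer and summing proves the lemma. □

**Proof of Lemma 2:** Let $D_t$ count the points in $(t-1,t]$ of a Poisson process of rate $\mu$. Feed this process to a continuous-time loss system with $I$ servers, and let $A'_t$ count its admissions by time $t$.

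First give the $j$th admitted customer the service time $\tau_j+1$. Then $A'_t\le A'_{t-1}+D_t$. Also, $A'_t$ is at most $I$ plus the number of departures by time $t$, which is $\sum_j\mathbb 1\{j\le A'_{t-1-\tau_j}\}$. Claim 1 gives $A'_t\le A_t$.

Next use the service times $\tau_j$. If no one is lost during $(t-1,t]$, then $A'_t=A'_{t-1}+D_t$. Otherwise all servers are busy at some moment of this interval. In that case $A'_t$ is at least $I$ plus the number of departures by time $t-1$, which is again $\sum_j\mathbb 1\{j\le A'_{t-1-\tau_j}\}$. Claim 1 now gives $A'_t\ge A_t$. Both bounds follow from (E1). □

**Proof of Lemma 3:** Let $b(a)=B(1+a,a)$. For $a\in[n-1,n]$ and $f=a-n+1$,

$$b(a)=(1-f)B(n,a)+fB(n+1,a).$$

For $n=2$, this is the rational function in the lemma, and $b(3/2)=432/1943>0.2223>2/9$. On this interval,

$$\frac4{b(a)}=a^2+2a+8+\frac{12}{a+3}\Big(\frac2a+\frac1{a^2}\Big).$$

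This function is convex, because a product of positive decreasing convex functions is convex. At $a=3/2$ its value is $17.9907\ldots$ and its slope is $-0.0041\ldots$. It therefore exceeds $17.988$ on $[1,2]$, so $b<0.2224$ there. It remains to prove $b\le2/9$ on the other intervals.

*Case $n=1$.* Here $b(a)=2a/(a^3+3a^2+4a+2)$, so we need $a^3+(1-a)(2-3a)\ge0$. The product is at least $-1/12$. It is negative only when $a>2/3$, and then $a^3>8/27$.

*Case $n=3$.* Here $b(a)=6a^3(a^2+6a+12)/(Q_3Q_4)$, and

$$Q_3Q_4-27a^3(a^2+6a+12)=336-416f+360f^2+1092f^3+658f^4+171f^5+21f^6+f^7 .$$

This is positive because $416^2<4\cdot336\cdot360$.

*Case $n\ge4$.* Bound the convex functions $aB(n,a)$ and $aB(n+1,a)$ by their chords on $[n-1,n]$, and apply (E5). This gives

$$a\,b(a)\le\tfrac4{19}\big[(1-f)^2(n-1)+f^2n\big]+f(1-f)\big[nB(n,n)+(n-1)B(n+1,n-1)\big].$$

We also have $a=(1-f)^2(n-1)+f(1-f)(2n-1)+f^2n$ and $(1-f)^2+f^2\ge2f(1-f)$. Since $\frac29+2(\frac29-\frac4{19})=\frac{14}{57}$, the bound $b\le2/9$ follows if

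$$n\big(B(n,n)-\tfrac29\big)\le(n-1)\big(\tfrac{14}{57}-B(n+1,n-1)\big).$$

For $n=4$, this holds with $B(4,4)<0.311$ and $B(5,3)<0.111$. For $n=5$, it holds with $B(5,5)<0.285$ and $B(6,4)<0.118$. For $n\ge6$, (E4) gives $B(n,n)\le B(6,6)<0.265$, while (3) and (E5) give $B(n+1,n-1)\le4/23$. The left side is then below $0.043n$ and the right side is above $0.071(n-1)$. □

**Proof of Proposition 1:** *Upper bound.* Since $D_t$ is independent of $M_t$, the expected number of initiations in period $t$ is $\mathbb E\,h(M_t)$. By Little's law, the time average of $\mathbb E(M_t)$ is $I-\delta\theta$. Concavity of $h$ gives $\theta\le h(I-\delta\theta)$, which implies $\theta\le\bar\theta$.

*Lower bound.* With $x$ from (2), let $u_j=\min\{1,(x-j+1)^+\}$. Then $\sum_ju_j=x$ and $\sum_ju_jq_j=h(x)$. Hence the numbers $z_j=u_j(1+a_j)$ sum to $x+\delta h(x)=I$.

Let $S_j=z_1+\dots+z_j$ with $S_0=0$, let $U$ be uniform on $[0,1)$, and set

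$$I_j=\lfloor S_j+U\rfloor-\lfloor S_{j-1}+U\rfloor .$$

These integers sum to $I$. Each $I_j$ lies in $\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$ and has mean $z_j$, so $\mathbb E\,B(I_j,a_j)=B(z_j,a_j)$.

By (E3), $1-B(z,a)$ is concave in $z$ and vanishes at $z=0$. Averaging Lemma 1 over $U$ therefore yields

$$\theta\ge\sum_jq_j\big(1-B(z_j,a_j)\big)\ge\sum_jq_ju_j\big(1-B(1+a_j,a_j)\big)\ge\kappa\,\bar\theta .$$

*Sharpness.* Let $\rho=1$ and let valuations be uniform on $[s,2s]$. Prices in $[s,2s]$ produce every buyout probability, so every duration law on $[1:T-1]$ comes from a feasible path.

Let $a\in[1,2]$ be a maximizer in Lemma 3. Take integers $\delta\ge2$ and $K\ge1$, and set $T=\delta^2+1$ and $q=a/\delta$. Let $D=K$ wp $q$ and $D=0$ otherwise. Set

$$I=\lfloor(1+a)K\rfloor=2K+K',\qquad 0\le K'\le K .$$

For any path with mean duration $\delta$, we have $\bar\theta\le qK$, so $x\ge I-aK\ge K-1$. Thus $q(K-1)\le\bar\theta\le qK$. We let $K\to\infty$ and then $\delta\to\infty$.

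The first path has $\tau\equiv\delta$. Split the fleet into $K-K'$ layers with two slots and $K'$ layers with three. All layers see the same demand epochs. A three-slot layer can be operated as a two-slot layer plus an overflow slot. Hence, if the two-slot system has an idle slot, so does every layer. If it does not, no layer has more than one.

In either case, the split fleet starts exactly $\min\{D_t,M_t\}$ agreements, so it coincides with the GMC. Consequently $\theta=(K-K')\theta_2+K'\theta_3$, where $\theta_n$ is the throughput of $n$ slots under Bernoulli$(q)$ demand.

Bernoulli$(q)$ demand is dominated by Poisson demand with mean $\mu=-\ln(1-q)$. Claim 1 and Lemma 2 give $\theta_n\le\mu(1-B(n,\mu\delta))$. In our limit, $K'/K\to a-1$, $\mu/q\to1$ and $\mu\delta\to a$. Therefore

$$\limsup\frac{\theta}{qK}\le(2-a)(1-B(2,a))+(a-1)(1-B(3,a))=\kappa .$$

The second path has $\tau=\delta^2$ wp $\eta=1/(\delta+1)$ and $\tau=1$ otherwise, so its mean is also $\delta$. Give each arriving customer his own duration, and let $N_t$ be the number of occupied slots if everyone were admitted. Then $M_t\ge I-N_t$ and $\mathbb E(N_t)\le aK$. Contributions to $N_t$ from different periods are independent, so

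$$\mathrm{Var}(N_t)\le\sum_{i\ge1}\big[qK\,\mathrm P(\tau\ge i)+qK^2\,\mathrm P(\tau\ge i)^2\big]\le aK+K^2(q+a\eta).$$

Since $\min\{K,M_t\}\ge K-1-(N_t-aK)^+$, we obtain

$$\theta\ge q\Big(K-1-\sqrt{aK+K^2(q+a\eta)}\Big).$$

Hence $\theta/(qK)\to1$. □

**Proof of Corollary 1:** The two paths in Proposition 1 have the same $\tilde\theta$. Thus $u/l\ge(1-\epsilon)/(\kappa+\epsilon)$ for every $\epsilon>0$. For $\bar\theta$, take $l=\kappa$ and $u=1$. □

**Proof of Proposition 2:** Let $a=\mu(\delta+1)$, $\omega=\bar\theta/\mu$ and $\ell=x-h(x)=\mathbb E(x-D)^+$. Equation (2) becomes $I=a\omega+\ell$, so $\omega\le\min\{1,I/a\}$. By Lemma 2,

$$\frac{\theta}{\bar\theta}\ge\frac{1-B(I,a)}{\omega}\ge\max\Big\{1-B(I,a),\ \frac{m(I,a)}I\Big\}. \tag{6}$$

Using the first term for $a\le I$ and the second for $a\ge I$ gives $\theta/\bar\theta\ge1-B(I,I)$. Since $B(11,11)<0.207<4/19$, (E4) settles all $I\ge11$. Two ranges of $I$ remain.

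*Case $I\le2$.* For $I=1$, Lemma 1 gives $\theta\ge q_1/(1+a_1)=\bar\theta$.

For $I=2$ and $a_1\ge1$, we have $\bar\theta=2q_1/(1+a_1)$. Lemma 1 with $I_1=2$ gives

$$\theta/\bar\theta\ge\frac{(1+a_1)^2}{(1+a_1)^2+1}\ge\frac45 .$$

For $I=2$ and $a_1<1$, set $v=a_2/(1+a_2)$. Then (2) gives $\delta\bar\theta=a_1+(1-a_1)v$. The splits $(2,0)$ and $(1,1)$ in Lemma 1 give, respectively,

$$\delta\theta\ge a_1(1-B(2,a_1)),\qquad \delta\theta\ge a_1(1-B(1,a_1))+v .$$

Average these with weights $(1+4a_1)/5$ and $4(1-a_1)/5$, and use the identity

$$(1+4a_1)B(2,a_1)+4(1-a_1)B(1,a_1)=1-\frac{2(1-a_1)^2}{(1+a_1)Q_2(a_1)}\le1 .$$

The result is $\theta\ge\frac45\bar\theta$.

*Case $3\le I\le10$.* The bound (6) suffices in three situations:

- If $a\le I-1$, then $1-B(I,a)\ge15/19$ by (E5).
- If $a\ge2I$, then $m(I,a)/I\ge m(3,6)/3=50/61$ by (E3) and (E4).
- If $a\ge10.2$, then $m(I,a)/I\ge m(10,10.2)/10>0.791$, because $m$ is concave in $n$ and $m(0,a)=0$.

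Otherwise $I-1<a<2I$ and $\mu\le a/2<5.1$. We then use the following claim.

CLAIM 3. *For $0<\mu\le5.1$ and every $x\ge0$, $\ell\ge2\omega-1$, where $\ell=\mathbb E(x-D)^+$ and $\omega=h(x)/\mu$.*

*Proof of Claim 3:* The inequality is equivalent to

$$g_x(\mu):=(\mu+2)\,\mathbb E(x-D)^++\mu-2x\ge0 .$$

This is linear in $x$ between integers, so we may take $x$ to be an integer. Clearly $g_0\ge0$.

For $x\ge4$, we have $g_{x+1}-g_x=(\mu+2)\mathrm P(D\le x)-2\ge0$, because $\mathrm P(D\ge5)\le\mu/(\mu+2)$. The latter follows from Markov's inequality when $\mu\le3$, and from $\mathrm P(D\ge5)<0.58$ when $3\le\mu\le5.1$.

For $x\in[1:4]$, we have $g_x(0)=0$ and

$$g_x'=1+\mathbb E(x-D)^+-(\mu+2)\mathrm P(D\le x-1),\qquad g_x''=(\mu+2)\mathrm P(D=x-1)-2\mathrm P(D\le x-1).$$

In particular, $g_1$ is convex with $g_1'(0)=0$, so $g_1\ge0$. For $x\ge2$, the ratio $\mathrm P(D\le x-1)/\mathrm P(D=x-1)$ decreases in $\mu$, so $g_x$ is first concave and then convex. Direct evaluation gives the following rounded values.

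| $x$ | $\mu_0$ | $g_x(\mu_0)$ | $g_x'(\mu_0)$ | $g_x''(\mu_0)$ |
|---|---|---|---|---|
| 2 | 2.4 | 0.1563 | 0.0420 | 0.34 |
| 3 | 4.2 | 0.0799 | −0.0003 | 0.40 |
| 4 | 5.0 | 0.0579 | −0.4183 | 0.45 |

In each row, $\mu_0$ lies in the convex part, and the tangent at $\mu_0$ is positive on $[0,5.1]$. Hence $g_x\ge0$ on the convex part of $[0,5.1]$. On the concave part, $g_x$ is nonnegative at both endpoints and therefore throughout. ◇

Claim 3 and $I=a\omega+\ell$ give $\omega\le(I+1)/(a+2)$. By the first inequality in (6), it suffices to show that

$$a+2\ge\frac{15}{19}\cdot\frac{I+1}{1-B(I,a)}\qquad\text{for }a\in[I-1,2I].$$

The right side is convex in $a$, so we need only check the endpoints. At $a=I-1$, the inequality is (E5). At $a=2I$, it is $m(I,2I)/I\ge15/19$, which was shown above. □

**Proof of Proposition 3:** Jensen's inequality gives $\hat\theta\le h(I-\delta\hat\theta)$, so $\hat\theta\le\bar\theta$.

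Let $r=2(\sqrt2-1)$ and $\bar r=1-r$, so that $r^2=4\bar r$ and $\bar r=0.1715\ldots$. Put $\gamma(x)=1-r(1-x/I)$.

CLAIM 4. *For all integers $k\ge1$ and all $x\in[0,I]$, $\mathbb E\min\{k,\mathrm{Bin}(I,\gamma(x))\}\ge r\min\{k,x\}$.*

*Proof of Claim 4:* For $k\ge I$, the left side is $I\gamma(x)\ge rx$. Suppose $k<I$. The left side is nonnegative, nondecreasing and concave in $x$, since binomial expectations preserve monotonicity and concavity. It therefore suffices to consider $x=k$. With $Y\sim\mathrm{Bin}(I,\gamma(k))$, we must show that $\mathbb E(k-Y)^+\le\bar rk$.

For $k=1$, the left side is $r^I(1-1/I)^I$. It equals $\bar r$ at $I=2$. It is below $0.169$ at $I=3$, below $0.150$ at $I=4$, and at most $r^5/e<0.144$ for $I\ge5$.

For $k=2$, the left side is

$$r^{I-1}(1-2/I)^{I-1}\big(4r-4r/I+\bar rI\big).$$

This is below $0.21$ at $I=3$. For $I\ge4$, it is at most $e^{-2}r^{I-1}(4r+\bar rI)\le4e^{-2}r^3<0.31$. Both bounds are below $2\bar r$.

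For $k\ge3$, let $\Delta=\mathbb E(Y)-k=\bar r(I-k)$ and $\sigma^2=\mathrm{Var}(Y)\le I/4$. As in Scarf (1958), the Cauchy–Schwarz inequality gives

$$\mathbb E(k-Y)^+=\tfrac12\big(\mathbb E|Y-k|-\Delta\big)\le\tfrac12\big(\sqrt{\sigma^2+\Delta^2}-\Delta\big).$$

The last expression is at most $\bar rk$ exactly when $\sigma^2\le4\bar r^2kI$. This holds because $12\bar r^2>1/4$. ◇

Take $x$ from (2) and average Claim 4 over $k\sim D$. This gives $H(\gamma(x))\ge r\bar\theta$. Since $I(1-\gamma(x))=r\delta\bar\theta$, it follows that $I\gamma(x)+\delta H(\gamma(x))\ge I$. Hence $\hat\gamma\le\gamma(x)$ and

$$\hat\theta=I(1-\hat\gamma)/\delta\ge r\bar\theta .$$

Together with Proposition 1, this gives $\kappa\le\theta/\hat\theta\le1/r=(1+\sqrt2)/2$.

If $I=T=2$ and $D\equiv1$, the two slots alternate and $\theta=1$. Equation (1) reads $\hat\theta=1-\hat\theta^2/4$, so $\hat\theta=r$. This attains the upper bound.

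For the lower bound, take the first path in the sharpness part of Proposition 1. There $\hat\theta=q\,\mathbb E\min\{K,Y\}$, where $Y$ is binomial with mean $I-\delta\hat\theta\ge K-1$ and variance at most $I\le3K$. Thus $\hat\theta/(qK)\to1$, and $\theta/\hat\theta\to\kappa$. □

**Proof of Lemma 4:** Fix a policy and a horizon $n$. Follow to completion all agreements started by period $n$. Their expected total profit differs from that of the first $n$ periods by an amount bounded uniformly in $n$.

Let $y_k$ be the expected number of these agreements that reach state $k$, so $y_{T-1}=\mathbb E(A_n)$. For $k\ge2$, the expected number of offers in state $k$ is $\rho y_k$. Write the expected number of acceptances as $\rho y_k\lambda_k$, with $\lambda_k\in[\bar F_k(ks),\bar F_k(s)]$. Then $y_{k-1}=\rho(1-\lambda_k)y_k$. By regularity and Jensen's inequality, expected buyout revenue in state $k$ is at most $\rho y_k\varphi_k(\lambda_k)$.

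Let $\boldsymbol p$ be the path whose price $p_k$ attains $\varphi_k(\lambda_k)$, and let $\delta$ be its mean duration. Under $\boldsymbol p$, an agreement reaches state $k$ wp $y_k/y_{T-1}$. Expected rental fees, payoffs and replacement costs are determined by the $y_k$ and $\lambda_k$. Hence the expected total profit is at most $\mathbb E(A_n)R^a_T(\boldsymbol p)$, and $\sum_ky_k=\mathbb E(A_n)\delta$.

Let $\theta_n=\mathbb E(A_n)/n$. These agreements occupy at most $IT$ slot-periods after period $n$, so

$$\frac1n\sum_{t=1}^n\mathbb E(M_t)\le I-\delta\theta_n+\frac{IT}n .$$

Because $M_t$ is determined before $D_t$ is drawn, concavity gives $\theta_n\le h(I-\delta\theta_n+IT/n)$. Since $h$ is nondecreasing and 1-Lipschitz, it follows that $\theta_n\le\bar\theta(\boldsymbol p)+IT/n$.

The average profit is therefore at most $\bar\theta(\boldsymbol p)\max\{R^a_T(\boldsymbol p),0\}+O(1/n)$, uniformly in $\boldsymbol p$. The maximum in the lemma is positive by assumption, so letting $n\to\infty$ completes the proof. □

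**Proof of Proposition 4:** Both $\bar{\boldsymbol p}$ and $\hat{\boldsymbol p}$ exist by continuity and have positive profit per agreement. Let $\beta=\kappa$ for general demand and $\beta=\max\{15/19,1-B(I,I)\}$ for Poisson demand. Propositions 1 and 2 and Lemma 4 give

$$\theta(\bar{\boldsymbol p})R^a_T(\bar{\boldsymbol p})\ge\beta\,\bar\theta(\bar{\boldsymbol p})R^a_T(\bar{\boldsymbol p})\ge\beta\,\Pi^{\rm dyn}.$$

Using also Proposition 3 and the optimality of $\hat{\boldsymbol p}$,

$$\theta(\hat{\boldsymbol p})R^a_T(\hat{\boldsymbol p})\ge\beta\,\hat\theta(\hat{\boldsymbol p})R^a_T(\hat{\boldsymbol p})\ge\beta\,\hat\theta(\bar{\boldsymbol p})R^a_T(\bar{\boldsymbol p})\ge2(\sqrt2-1)\,\beta\,\Pi^{\rm dyn}.\qquad\square$$

**Proof of Proposition 5:** The infimum is at least $15/19$ by Proposition 4. For the converse, take $c=0.41$ and $s=0.18\mu$ with $0<\mu<1$. We let $T\to\infty$ and then $\mu\to0$.

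*Posted paths.* Every agreement ends in a sale at a price of at most $s+1$. Thus $R^a_T(\boldsymbol p)\le s\delta+s+0.59$. With $a=\mu\delta$, Lemma 2 bounds the profit rate by

$$\mu(1-B(3,a))(0.59+0.18a)+s\mu .$$

We have $1-B(3,a)=3Q_2/Q_3$ and

$$75Q_3-3Q_2(59+18a)=3(a-2)^2(7a+8)\ge0 .$$

Hence $\Pi^{\rm post}\le(0.75+s)\mu$ for every $T$.

*A fleet-dependent policy.* Let $\epsilon=\sqrt\mu$. Offer $\min\{s+1,ks\}$ in state $k$, with one exception: in a period that starts with no idle slot, offer one renter $\min\{s+1-\epsilon,ks\}$.

Let $L=\lceil1+1/s\rceil$, and call a period *late* if some agreement is in a state below $L$. Such an agreement has already held its slot for at least $T-L$ periods and has fewer than $L$ left. The long-run fraction of late periods is therefore at most $3L/(T-L)$.

In all other periods, the caps $ks$ do not bind. The number of occupied slots then follows a Markov chain that does not depend on $T$. Its only recurrent class is $\{2,3\}$. It moves from 2 to 3 wp $q=1-e^{-\mu}$, and from 3 to 2 wp $\epsilon$.

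The long-run state frequencies satisfy the balance equations of this chain up to $O(L/(T-L))$. As $T\to\infty$, they converge to its stationary distribution, and the bounded one-period profits converge in average accordingly. In the limit, sales occur at rate $q\epsilon/(q+\epsilon)$, and rental fees accrue at a rate of at least $2s$. Thus

$$\liminf_{T\to\infty}\Pi^{\rm dyn}\ge\frac{q\epsilon}{q+\epsilon}(0.59-\epsilon)+0.36\mu=(0.95-o(1))\mu\qquad\text{as }\mu\to0 .$$

The infimum is therefore at most $0.75/0.95=15/19$. □
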